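# Bounded-parameter aggregation without the aggregates: estimating optimal values by lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Grouping the states of a large Markov decision process (MDP) into $k$ blocks yields a *bounded-parameter MDP* (BMDP), whose solution places the optimal value of each state in an interval. The hard part of this method is finding a good partition. We show that, for estimating values, the partition need only exist.

Consider a discounted MDP with rewards in $[0,1]$, values scaled to $[0,1]$, and horizon $H=1/(1-\gamma)$. Suppose that it can be simulated from any state already seen. Given a state and a number $k$, our algorithm returns, with high probability, a number that is within $\varepsilon$ of the interval of *every* BMDP with at most $k$ blocks. It uses no partition, features or function class, and the transition intervals may be arbitrarily wide. For fixed $k$, accuracy, confidence and number of actions, it makes $O((H\log H)^{k^2})$ simulator calls, whatever the number of states. For each fixed $k\ge3$, we prove that $\Omega(H^{k^2-2k})$ calls are necessary at accuracy $1/5$.

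When successors and their probabilities can be listed, we obtain $\varepsilon=0$ in deterministic polynomial time for fixed $k$, with the discount factor written in binary. In particular, this computes any optimal value function that takes at most $k$ values. Acting well is harder than estimating. We give a policy with loss at most $\eta H+\varepsilon$ when some $k$-block BMDP has all value intervals of width at most $\eta$. When $\eta$ is a positive constant, exponentially many calls per step can be necessary even for five blocks.

*Keywords:* Decision-theoretic planning; State aggregation; Bounded-parameter Markov decision processes; Simulation; Query complexity

## 1. Introduction

Markov decision processes [15] are the standard model for planning under uncertainty, but the processes that arise from planning problems usually have too many states to list. Givan, Leach and Dean [7] introduced bounded-parameter MDPs to deal with this. One partitions the states into blocks and records the range of each block-to-block transition probability. Solving the resulting small model gives lower and upper bounds on the optimal values of the large one. The hope is that the cost of planning will depend on the size of a good aggregate model.

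The obstacle is the partition. Finding a smallest exact reduced model of a factored MDP is NP-hard [6], and approximate reduction is NP-hard even for explicitly listed models [5,10]. A good partition may have no short description. Even when one is supplied, computing its intervals requires optimizing over all the states of a block. Sparse sampling [9] avoids these difficulties, but its cost is exponential in the horizon $H=1/(1-\gamma)$.

In this paper we ask how much is gained from the mere existence of a small BMDP with informative value bounds. We assume nothing about the form of its blocks. Nor do we assume that the states of a block behave alike: transition intervals may be as wide as $[0,1]$, and the MDP may have no small exact reduced model.

Our starting point is that such bounds are local. The first $k^2$ steps from a state determine a number that lies in the value interval of every $k$-block BMDP, for every discount factor (Theorem 1). Ordinary lookahead to that depth leaves an uncertainty of $\gamma^{k^2}$, which is nearly the whole range of values when $H$ is large. The number is found by a lookahead in which every backed-up value is rounded down to one of $k$ levels or to zero.

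We use this fact to determine the cost of matching the best $k$-block BMDP.

- **With a simulator**, the cost is polynomial in $H$ for fixed $k$ and independent of the number of states. For $k\ge3$, two actions and fixed accuracy $\varepsilon\le1/5$, the optimal exponent of $H$ lies between $k^2-2k$ and $k^2$ (Theorems 2 and 4).
- **With successor lists**, a number inside all the intervals can be computed in deterministic polynomial time for fixed $k$, even when $H$ is exponential in the input size (Theorem 3). Exponential dependence on $k^2$ is necessary under the exponential time hypothesis (Theorem 5).
- **For policies**, suppose that some $k$-block BMDP has all value intervals of width at most $\eta$. For fixed $k$, polynomially many calls per step give loss at most $\eta H+\varepsilon$. For $k\ge 5$, they cannot guarantee loss at most $1/2$ once $\eta H/\log H\to\infty$ (Theorems 6 and 7).

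Our algorithms return an estimate without a certificate. The error is at most the width of the best $k$-block interval plus $\varepsilon$, but the algorithm does not learn that width. This is unavoidable. Already for $k=1$ the upper endpoint is the largest reward in the model, which is NP-hard to compute when rewards are given by a formula.

Sections 2 and 3 review exact MDPs and bounded-parameter aggregation. Section 4 presents the algorithms, Section 5 the lower bounds, and Section 6 the results on policies. Section 7 discusses earlier work. The longer proofs are in Appendix A.

## 2. Exact Markov decision processes

An MDP $M=\langle Q,A,F,R\rangle$ has a finite state set $Q$, a finite action set $A$ with $|A|\ge2$, transition probabilities $F_{pq}(\alpha)$, and rewards $R:Q\to[0,1]$. We fix a discount factor $0<\gamma<1$ and write $H=1/(1-\gamma)$. Discounted returns are multiplied by $1-\gamma$, so that all values lie in $[0,1]$. The Bellman operators are then

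$$
VI_\alpha(v)(p)=(1-\gamma)R(p)+\gamma\sum_{q}F_{pq}(\alpha)v(q),\qquad VI(v)=\max_{\alpha\in A}VI_\alpha(v).
$$

The optimal value function $V^*$ is the fixed point of $VI$. Inequalities between functions are pointwise.

We use the standard *comparison principle* [15]. If $\Phi$ is a monotone contraction with fixed point $v^*$, then $v\le\Phi(v)$ implies $v\le v^*$, and $v\ge\Phi(v)$ implies $v\ge v^*$.

An algorithm is given $A$, $\gamma$ and a start state. It can read the reward of any state it has seen. We consider two ways of seeing further states.

- A *simulator* takes a state $p$ already seen and an action $\alpha$, and returns an independent draw from $F_{p\,\cdot}(\alpha)$.
- A *successor list* for $(p,\alpha)$ gives all states $q$ with $F_{pq}(\alpha)>0$, together with these probabilities.

A dynamic Bayesian network provides a simulator. Probabilistic STRIPS operators with explicitly listed outcomes provide successor lists.

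## 3. Bounded-parameter aggregation

Let $\mathcal B$ be a partition of $Q$. Following [3,7], we associate with blocks $B,C$ and an action $\alpha$ the interval

$$
\Big[\min_{p\in B}\sum_{q\in C}F_{pq}(\alpha),\ \ \max_{p\in B}\sum_{q\in C}F_{pq}(\alpha)\Big].
$$

Let $\mathcal P(B,\alpha)$ be the set of distributions $f$ on $\mathcal B$ for which each $f(C)$ lies in its interval. Let $R_\downarrow(B)$ and $R_\uparrow(B)$ be the least and greatest rewards in $B$. These data form the BMDP of $\mathcal B$.

**Definition 1.** The *value interval* of $\mathcal B$ is $[L_{\mathcal B},U_{\mathcal B}]$, where

$$
L_{\mathcal B}(B)=(1-\gamma)R_\downarrow(B)+\gamma\max_\alpha\min_{f\in\mathcal P(B,\alpha)}\sum_C f(C)L_{\mathcal B}(C),\tag{1}
$$

$$
U_{\mathcal B}(B)=(1-\gamma)R_\uparrow(B)+\gamma\max_\alpha\max_{f\in\mathcal P(B,\alpha)}\sum_C f(C)U_{\mathcal B}(C).\tag{2}
$$

The right-hand sides are monotone contractions, so the solutions are unique and lie in $[0,1]$. They are the pessimistic lower bound and the optimistic upper bound computed by interval value iteration [7]. We also regard them as functions on $Q$ that are constant on blocks. Our algorithms use only the following property of these functions.

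**Definition 2.** A function $L:Q\to[0,1]$ is a *lower certificate* if $L\le VI(L)$. A function $U:Q\to[0,1]$ is an *upper certificate* if $U\ge VI(U)$. A function is *$k$-valued* if it takes at most $k$ distinct values.

By the comparison principle, certificates satisfy $L\le V^*\le U$. The next lemma is thus a form of the soundness of aggregation [3].

**Lemma 1.** *If $\mathcal B$ has at most $k$ blocks, then $L_{\mathcal B}$ is a $k$-valued lower certificate and $U_{\mathcal B}$ is a $k$-valued upper certificate.*

**Proof.** For $p\in B$ we have $R_\downarrow(B)\le R(p)\le R_\uparrow(B)$. For each $\alpha$, the distribution $C\mapsto\sum_{q\in C}F_{pq}(\alpha)$ belongs to $\mathcal P(B,\alpha)$. Substituting these into (1) and (2) gives the two inequalities. □

**Definition 3.** A number $v$ is a *$(k,\varepsilon)$-estimate* at $p$ if

$$
L_{\mathcal B}(p)-\varepsilon\le v\le U_{\mathcal B}(p)+\varepsilon
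$$

for every partition $\mathcal B$ with at most $k$ blocks. It is a *strong* $(k,\varepsilon)$-estimate if $L(p)-\varepsilon\le v\le U(p)+\varepsilon$ for all $k$-valued lower certificates $L$ and upper certificates $U$.

By Lemma 1, strong estimates are estimates. Every $(k,\varepsilon)$-estimate satisfies

$$
|v-V^*(p)|\le\varepsilon+\min_{|\mathcal B|\le k}\big(U_{\mathcal B}(p)-L_{\mathcal B}(p)\big).
$$

Our algorithms produce strong estimates, and our lower bounds apply to all estimates.

## 4. Estimating optimal values

### 4.1. Rounded lookahead

A *lookahead tree* of depth $D$ is a rooted tree with all leaves at depth $D$ and with a state attached to each node. For each action, an internal node has a nonempty list of children, with nonnegative weights that sum to one. In the *exact tree* these are the successors and their probabilities. In a *sampled tree* of width $N$ they are $N$ independent simulator draws, each of weight $1/N$.

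For a function $v$ on nodes and an internal node $x$, put

$$
\widehat{VI}(v)(x)=(1-\gamma)R(x)+\gamma\max_\alpha\sum_{y\text{ an $\alpha$-child of }x}\operatorname{weight}(y)\,v(y).
$$

A function on states is applied to a node through the attached state.

**Definition 4.** For a finite set $\Lambda\subset[0,1]$ and $t\ge0$, let $\lfloor t\rfloor_\Lambda$ be the largest element of $\Lambda\cup\{0\}$ that is at most $t$. The *rounded lookahead values* are defined from the leaves upward by

$$
w_\Lambda(x)=\begin{cases}\lfloor1\rfloor_\Lambda&\text{if $x$ is a leaf,}\\[2pt] \big\lfloor\widehat{VI}(w_\Lambda)(x)\big\rfloor_\Lambda&\text{otherwise.}\end{cases}
$$

The leaves receive the most optimistic value available. The next lemma shows that after $k^2$ levels this optimism cannot carry the result above any $k$-valued upper certificate.

**Lemma 2.** *Consider a lookahead tree of depth $k^2$ with root $x_0$, and let $|\Lambda|\le k$.*

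(a) *If $L$ maps nodes into $\Lambda\cup\{0\}$ and $L\le\widehat{VI}(L)$ at internal nodes, then $w_\Lambda(x_0)\ge L(x_0)$.*

(b) *If $U$ is a nonnegative $k$-valued function on nodes and $U\ge\widehat{VI}(U)$ at internal nodes, then $w_\Lambda(x_0)\le U(x_0)$.*

**Proof.** (a) We have $w_\Lambda\ge L$ at the leaves. If this holds at the children of $x$, then $\widehat{VI}(w_\Lambda)(x)\ge\widehat{VI}(L)(x)\ge L(x)$. Rounding preserves the inequality because $L(x)\in\Lambda\cup\{0\}$.

(b) Let $\Delta=w_\Lambda-U$, and suppose that $\Delta(x)>0$ at an internal node $x$. Then

$$
\Delta(x)\le\widehat{VI}(w_\Lambda)(x)-\widehat{VI}(U)(x)\le\gamma\max_{y\text{ a child of }x}\Delta(y).
$$

Hence some child $y$ has $\Delta(y)\ge\Delta(x)/\gamma>\Delta(x)$.

If $\Delta(x_0)>0$, we therefore obtain a path of $k^2+1$ nodes along which $\Delta$ is positive and strictly increasing. The pairs $(w_\Lambda(x),U(x))$ on this path are distinct. Their first coordinates are positive and so belong to $\Lambda$. There are at most $k^2$ such pairs, a contradiction. □

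**Theorem 1.** *For every MDP, discount factor and state $p$, the number*

$$
v_k(p)=\sup_{\Lambda\subset[0,1],\ |\Lambda|\le k}w_\Lambda(x_0),
$$

*computed on the exact tree of depth $k^2$ rooted at $p$, is a strong $(k,0)$-estimate at $p$.*

**Proof.** On the exact tree, $\widehat{VI}$ agrees with $VI$ on functions of the state. For a $k$-valued lower certificate $L$, apply Lemma 2(a) with $\Lambda$ the range of $L$. For a $k$-valued upper certificate, apply Lemma 2(b) to every $\Lambda$. □

The search over partitions of $Q$ has thus been replaced by a search over $k$ real numbers.

### 4.2. Lookahead with a simulator

Fig. 1 gives the sampled version of the method.

```
Estimate(p, k, ε, β)
{  N = least integer ≥ 2 with N ≥ 144 H ε^(-2) (k² ln(|A|N) + ln(2/β));
   draw one sampled tree of width N and depth k², rooted at p;
   G = the multiples of ε/(4H) in [0,1];
   for each nonempty Λ ⊆ G with at most k elements
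       compute w_Λ from the leaves upward;
   return the largest value of w_Λ at the root }
```

Fig. 1. Rounded lookahead with a simulator.

**Theorem 2.** *Let $0<\varepsilon\le1$ and $0<\beta\le1/2$. For every MDP and state $p$, the algorithm of Fig. 1 returns a strong $(k,\varepsilon)$-estimate at $p$ with probability at least $1-\beta$. It makes at most $2(|A|N)^{k^2}$ simulator calls, where*

$$
N=O\!\Big(\frac{k^2H}{\varepsilon^2}\log\frac{k|A|H}{\varepsilon\beta}\Big),
$$

*and uses $O\big(k(5H/\varepsilon)^k(|A|N)^{k^2}\big)$ arithmetic operations.*

**Proof.** See Appendix A. □

Estimating each backup to within $\varepsilon/H$ would require width of order $H^2$ and would double the exponent. The proof avoids this by composing each certificate with a slightly curved function. The result is still $k$-valued, and it gains a margin proportional to the one-step variance, which absorbs the sampling error.

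**Corollary 1.** *If the range of $V^*$ is covered by $k$ intervals of length $\delta$, then with probability at least $1-\beta$ the algorithm returns $V^*(p)$ to within $\varepsilon+\delta H$. In particular, the error is at most $\varepsilon$ if $V^*$ is $k$-valued.*

**Proof.** Choose a $k$-valued $v$ with $V^*-\delta\le v\le V^*$. Then $VI(v)\ge v-\gamma\delta$, so $\max(0,v-\gamma\delta H)$ is a $k$-valued lower certificate. It is at least $V^*-\delta H$, since $1+\gamma H=H$. Symmetrically, $\min(1,v+\delta+\gamma\delta H)$ is a $k$-valued upper certificate that is at most $V^*+\delta H$. □

### 4.3. Lookahead with successor lists

The size of the exact tree does not depend on the discount factor. The supremum in Theorem 1 can also be computed without a grid.

**Theorem 3.** *Suppose that successor lists are available and have length at most $b$.*

(a) *For $0<\varepsilon\le1$, a strong $(k,\varepsilon)$-estimate can be computed deterministically with $O\big(k(5H/\varepsilon)^k(|A|b)^{k^2}\big)$ list accesses and arithmetic operations.*

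(b) *Suppose that $\gamma$, the rewards and the probabilities are rationals of at most $\ell$ bits. Given the exact tree of depth $k^2$, the strong $(k,0)$-estimate $v_k(p)$ can be computed exactly in deterministic time $(|A|b)^{O(k^5)}\operatorname{poly}(\ell)$.*

**Proof.** See Appendix A. □

Probabilistic propositional planning is EXPTIME-complete in general [13]. Now fix $k$, and suppose that successor lists and rewards can be computed in polynomial time. On MDPs whose optimal value function is $k$-valued, part (b) computes $V^*(p)$ in polynomial time. Applying it to the successors of $p$ also gives an optimal action.

## 5. Lower bounds

The exponent $k^2$ comes from counting pairs of a lower level and an upper level. We now show that nearly every pair can be made to cost a factor of order $H$.

**Theorem 4.** *Let $k\ge3$ and $H\ge256k^3$. Suppose that an algorithm makes at most $T$ simulator calls and, on every two-action MDP with horizon $H$, returns a $(k,1/5)$-estimate at the start state with probability at least $2/3$. Then*

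$$
T\ge\frac14\Big(\frac{H}{256k^3}\Big)^{k(k-2)}.
$$

**Proof.** See Appendix A. □

The hard process passes through $k$ stages. To survive a stage, the controller must track $k-2$ increments of a hidden counter, which then restarts. A high value can be certified by recording only the counter, and a low value by recording only the stage. An algorithm that distinguishes the two cases must guess the times of all $k(k-2)$ increments.

The same square appears in the running time when the algorithm has a complete description of the model. The *exponential time hypothesis* [8] implies that satisfiability of 3-CNF formulas in $n$ variables cannot be decided in time $2^{o(n)}$.

**Theorem 5.** *Consider deterministic two-action MDPs whose transitions and rewards are given by Boolean circuits of total size $S$. Under the exponential time hypothesis, no deterministic algorithm computes $(k,\varepsilon)$-estimates for these MDPs in time $2^{o(k^2)}(SH/\varepsilon)^{O(k)}$.*

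**Proof.** See Appendix A. □

On these MDPs, Theorem 3(a) takes time $2^{k^2}(SH/\varepsilon)^{O(k)}$. Its dependence on $k^2$ is therefore optimal up to a constant factor in the exponent, under the same hypothesis.

## 6. Policy selection

A known partition provides a policy as well as bounds: the pessimistic policy of the BMDP achieves at least $L_{\mathcal B}$ in the original MDP [3]. We now ask how much of this guarantee remains when the partition is unknown. An *online planner* controls the MDP and may make simulator calls before each real step. It may use randomness and memory.

**Theorem 6.** *Let $0<\varepsilon\le1$. There is an online planner making $(k|A|H/\varepsilon)^{O(k^2)}$ calls per step with the following property. If the MDP has $k$-valued lower and upper certificates with $U-L\le\eta$ at all states, then the planner's value is at least $V^*-\eta H-\varepsilon$ at all states.*

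**Proof.** Put $\xi=\varepsilon/(5H)$. At a state $p$, draw $N'=O(\xi^{-2}\log(|A|/\xi))$ successors for each action. Run Fig. 1 at each of them, with accuracy $\xi$ and failure probability $\xi/(2|A|N')$. Let $e_\alpha$ be $(1-\gamma)R(p)$ plus $\gamma$ times the mean of the estimates for $\alpha$. Take an action $\hat\alpha$ that maximizes $e_\alpha$.

Apply Theorem 2 to the estimates, and Hoeffding's inequality to the sample means of $L$ and $U$. With probability at least $1-\xi$, every action satisfies

$$
VI_\alpha(L)(p)-2\xi\le e_\alpha\le VI_\alpha(U)(p)+2\xi .
$$

In that event,

$$
VI_{\hat\alpha}(L)(p)\ge e_{\hat\alpha}-\gamma\eta-2\xi\ge VI(L)(p)-\gamma\eta-4\xi\ge L(p)-\gamma\eta-4\xi .
$$

Including the failure event, $\mathbb E\,VI_{\hat\alpha}(L)(p)\ge L(p)-\gamma\eta-5\xi$. The planner is a stationary randomized policy, so the comparison principle shows that its value is at least $L-H(\gamma\eta+5\xi)$. The result follows from $L\ge V^*-\eta$ and $1+\gamma H=H$. □

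This guarantee is useful only when $\eta<1/H$. For polynomially many calls, that restriction is necessary up to a logarithmic factor.

**Theorem 7.** *Let $0<\eta\le1$ and $\eta H\ge8$. Consider the two-action MDPs with horizon $H$ that have start value $1$ and a five-block partition with $U_{\mathcal B}-L_{\mathcal B}\le\eta$ at all states. If an online planner makes at most $T$ calls per step and has value at least $1/2$ on all of them, then*

$$
T+1\ge\frac{2^{\eta H/4}}{16H}.
$$

**Proof.** See Appendix A. □

For small constant $\eta$, every optimal value in this class can be estimated to within $\eta+\varepsilon$ with polynomially many calls. Achieving even half of the optimal value takes exponentially many.

## 7. Related work and conclusions

The BMDP of a partition and the soundness of its bounds are due to Dean, Givan and Leach [3,7]. Their method first constructs a partition whose states have similar transition probabilities. Li, Walsh and Littman [12] compare such abstractions with coarser ones that preserve only optimal action values or optimal actions. Informative value bounds do not require a small exact reduced model. The five-block MDPs in the proof of Theorem 7, for example, have $\Omega(\eta H)$ states that are pairwise inequivalent under bisimulation.

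Several methods have polynomial dependence on the horizon when a representation is supplied. Dong, Van Roy and Zhou [4] learn with a given aggregation. Weisz et al. [19] plan with polynomially many simulator calls, for a fixed number of actions, when the optimal value function is linear in given features. Indicators of the level sets of a $k$-valued $V^*$ are such features, and Corollary 1 treats the case in which they are not given. Mhammedi, Foster and Rakhlin [14] use a simulator together with a class of candidate value functions and a coverage condition.

The closest results that do not supply the representation are those of Sekhari et al. [17] for low-rank MDPs and of Krishnamurthy, Li and Sekhari [11] for block MDPs. Both assume structure in the transition function and compete with a given policy class. The latter also uses an exploratory reset distribution. Our upper bounds need none of these assumptions. Our query lower bounds use a device familiar from that literature, in which a small model resembling a combination lock is hidden behind randomly named copies of its states.

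Some ingredients of the algorithm also have precedents. The sampled tree is that of Kearns, Mansour and Ng [9]. Merging nearby values during dynamic programming appears in [2,18]. The count of pairs in Lemma 2 resembles the product construction for finite automata [16]. Using Bernstein's inequality and the variance of the value function to save a factor of $H$ is an idea from sample-complexity analyses such as [1]. To our knowledge, the locality of finitely-valued certificates, the resulting algorithms and the quadratic exponent are new.

In summary, the existence of a $k$-block BMDP suffices to match its accuracy in estimating values, at a cost that is independent of the number of states and polynomial in the horizon for fixed $k$. The price of not knowing the partition is an exponent of $k^2-O(k)$. For acting, the price can be exponential in the horizon. We leave open the exact exponent between $k^2-2k$ and $k^2$.

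## Appendix A. Deferred proofs

### Proof of Theorem 2

The $k$-valued lower certificates form a nonempty compact set, as do the $k$-valued upper certificates. Before any sampling, fix such a lower certificate $L$ maximizing $L(p)$ and such an upper certificate $U$ minimizing $U(p)$. It suffices to compare the output with these two functions.

Put $\theta=\varepsilon/4$ and $g=\theta/H$, so that $g$ is the spacing of $G$. Define

$$
\varphi(t)=t+\theta t^2-3\theta,\qquad\psi(t)=t-\theta t^2+2\theta .
$$

On $[0,1]$ both functions are increasing and 2-Lipschitz, and

$$
t-3\theta\le\varphi(t)\le t-2\theta,\qquad t+\theta\le\psi(t)\le t+2\theta. \tag{A.1}
$$

*Step 1: Margins.* Fix a state $z$ and an action $\alpha$ with $L(z)\le VI_\alpha(L)(z)$. Let $q$ be a random successor and let $\sigma_L^2=\operatorname{Var}L(q)$. Let $X$ equal $R(z)$ with probability $1-\gamma$ and $L(q)$ with probability $\gamma$. Then $\mathbb EX\ge L(z)$, and $\operatorname{Var}X\ge\gamma\sigma_L^2$ by the law of total variance. Since $\varphi$ is quadratic and increasing,

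$$
(1-\gamma)\varphi(R(z))+\gamma\,\mathbb E\varphi(L(q))=\mathbb E\varphi(X)=\varphi(\mathbb EX)+\theta\operatorname{Var}X\ge\varphi(L(z))+\gamma\theta\sigma_L^2 .
$$

Using $R(z)\ge\varphi(R(z))+2\theta$, we obtain

$$
VI_\alpha(\varphi\circ L)(z)\ge\varphi(L(z))+\gamma\theta\sigma_L^2+2g. \tag{A.2}
$$

Now let $\alpha$ be any action, and define $\sigma_U^2$ and $X$ with $U$ in place of $L$. Then $\mathbb EX\le U(z)$ and $\mathbb E\psi(X)=\psi(\mathbb EX)-\theta\operatorname{Var}X$. Using $R(z)\le\psi(R(z))-\theta$, we obtain

$$
VI_\alpha(\psi\circ U)(z)\le\psi(U(z))-\gamma\theta\sigma_U^2-g. \tag{A.3}
$$

*Step 2: Sampling error.* Fix an internal node and an action, and condition on the state at that node. Let $(Y,\sigma^2)$ be either $(\varphi(L(q)),\operatorname{Var}L(q))$ or $(\psi(U(q)),\operatorname{Var}U(q))$. The Lipschitz property gives $\operatorname{Var}Y\le4\sigma^2$ and $|Y-\mathbb EY|\le2$.

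Put $t=\theta\sigma^2+g$. By Bernstein's inequality, the mean of $N$ independent copies of $Y$ deviates from $\mathbb EY$ by more than $t$ in a specified direction with probability at most

$$
\exp\Big(-\frac{Nt^2}{8\sigma^2+4t/3}\Big)\le\exp\Big(-\frac{N\theta t}{9}\Big)\le\exp\Big(-\frac{N\varepsilon^2}{144H}\Big).
$$

Here we used $\sigma^2\le t/\theta$, $\theta\le1/4$ and $t\ge g$.

There are at most $(|A|N)^{k^2}$ pairs of an internal node and an action. By the choice of $N$, with probability at least $1-\beta$ no sample mean of $\varphi\circ L$ is too low by more than its $t$, and no sample mean of $\psi\circ U$ is too high by more than its $t$. Assume this event. Then (A.2) and (A.3) give, at every internal node,

$$
\widehat{VI}(\varphi\circ L)\ge\varphi\circ L+g,\qquad\widehat{VI}(\psi\circ U)\le\psi\circ U. \tag{A.4}
$$

*Step 3: Comparison.* The function $\psi\circ U$ is nonnegative and $k$-valued. By (A.4), Lemma 2(b) and (A.1), every $\Lambda$ considered by the algorithm satisfies $w_\Lambda(x_0)\le U(p)+2\theta$.

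For the other direction, let $L'=\max\big(0,\ g\lfloor(\varphi\circ L)/g\rfloor\big)$. This function takes at most $k$ values, all in $G$, and $L'\ge\varphi\circ L-g$. By (A.4),

$$
\widehat{VI}(L')\ge\widehat{VI}(\varphi\circ L)-g\ge\varphi\circ L .
$$

Also $\widehat{VI}(L')\ge0$, so $\widehat{VI}(L')\ge L'$. Apply Lemma 2(a) with $\Lambda$ the range of $L'$. The output is at least $L'(p)\ge L(p)-3\theta-g\ge L(p)-\varepsilon$.

Finally, the tree has at most $2(|A|N)^{k^2}$ nodes. There are at most $|G|^k\le(5H/\varepsilon)^k$ sets $\Lambda$, and each needs $O(k)$ operations per node. The bound on $N$ follows from its definition. □

### Proof of Theorem 3

(a) Run Fig. 1 on the exact tree, which has at most $2(|A|b)^{k^2}$ nodes. The proof of Theorem 2 applies with no sampling error.

(b) Write $\Lambda=\{\lambda_1,\dots,\lambda_k\}$, where $0=\lambda_0\le\lambda_1\le\dots\le\lambda_k\le1$. For $d=0,\dots,k^2$ we partition this set of vectors into *cells*, each described by strict and non-strict linear inequalities. For each cell and each node $x$ of height at most $d$, we record an index $\iota(x)$ such that $w_\Lambda(x)=\lambda_{\iota(x)}$ throughout the cell.

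For $d=0$ there is one cell, and $\iota=k$ at every leaf.

To pass from $d$ to $d+1$, fix a cell. For a node $x$ of height $d+1$ and an action $\alpha$, the backup before rounding is the affine function

$$
a_{x,\alpha}(\lambda)=(1-\gamma)R(x)+\gamma\sum_{y\text{ an $\alpha$-child of }x}\operatorname{weight}(y)\,\lambda_{\iota(y)} .
$$

We may take $\iota(x)$ to be the largest $i$ for which $a_{x,\alpha}(\lambda)\ge\lambda_i$ for some $\alpha$. This index is determined by the signs of the functions $a_{x,\alpha}-\lambda_i$, $1\le i\le k$. Over all $x$ and $\alpha$, there are at most $h=k(|A|b)^{k^2}$ such functions.

A family of $h$ affine functions on $\mathbb R^k$ has at most $\sum_{i\le k}2^i\binom hi\le(2h+1)^k$ sign patterns. We list those that occur in the cell by inserting the functions one at a time and testing feasibility by linear programming. They define the new cells.

After $k^2$ rounds there are at most $(2h+1)^{k^3}=(|A|b)^{O(k^5)}$ cells, each described by $O(k^2h)$ constraints. Every coefficient has $O(b\ell)$ bits, because each backup is expressed directly in the variables $\lambda_i$. For each cell, maximize $\lambda_{\iota(x_0)}$ over its closure by linear programming. The largest optimum is $v_k(p)$. □

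### Hiding the names of states

The query lower bounds use the following construction. Let $Z$ be an MDP with start state $z_0$, and let $\Omega$ be a finite set with at least $n$ names for each state of $Z$. A *masked copy* of $Z$ has states $(z,u)$ for $1\le u\le n$, and starts at $(z_0,1)$. The first coordinate determines the reward and moves as in $Z$. The second is redrawn uniformly at each transition. States are named by a uniformly random injection into $\Omega$. Every partition of $Z$ lifts to a partition of the masked copy with the same BMDP.

A *blind algorithm* for $Z$ grows a tree whose root holds $z_0$. At each transition it selects a node and an action, and a child holding a random successor is added. It sees the reward at each node but not the state. For an online planner, real steps also count as transitions.

**Lemma 3.** *For every algorithm there is a blind algorithm, depending on $\Omega$ but not on $Z$, with the following property. The original algorithm on a masked copy of $Z$ and the blind algorithm on $Z$ can be coupled to agree through their first $T$ transitions, with probability at least $1-T^2/n$.*

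**Proof.** The blind algorithm gives each node a uniformly random unused name and runs the original algorithm on these names. In the masked copy, the $T+1$ second coordinates are distinct except with probability at most $\binom{T+1}{2}/n\le T^2/n$. While they are distinct, each returned state is new. Its name is then uniform among the unused names, independently of the first coordinates. □

### Proof of Theorem 4

Put

$$
c=k-2,\qquad s=\frac{4k}{H},\qquad\rho=\frac{256k^3}{H}.
$$

Then $1/H\le s\le1/2$ and $\rho\le1$. We define two MDPs with actions $0$ and $1$.

*The MDP $Z_0$.* Its states are $(j,\dagger)$ for *stages* $j=0,\dots,k-1$, and it starts at stage $0$. Under either action, a stage $j<k-1$ advances by one with probability $s$ and otherwise stays the same. The last stage is absorbing. The reward is $0$ in the last stage and $1$ elsewhere.

The partition by stage has $k$ blocks and point intervals, so its upper bound equals $V^*$. The expected time to reach the last stage is $(k-1)/s$. Hence

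$$
U_{\mathcal B}(\text{start})\le\frac{k-1}{sH}<\frac14. \tag{A.5}
$$

*The MDP $Z_1$.* It contains $Z_0$ and also *live* states $(j,i)$, with a *counter* $0\le i\le c$. It starts at $(0,0)$. The stage always moves as in $Z_0$. At a live state $(j,i)$, the *correct* action is $i\bmod2$. The second coordinate changes as follows.

- After an incorrect action, it becomes $\dagger$.
- After a correct action on which the stage advances, it becomes $0$ if $i=c$, and $\dagger$ otherwise.
- After a correct action on which the stage does not advance, it becomes $\min(i+1,c)$ with probability $\rho$, and otherwise remains $i$.

Rewards depend on the stage as in $Z_0$, except that $(k-1,c)$ has reward $1$.

*A lower bound for $Z_1$.* Let $B_i$ consist of the live states with counter $i$, and let $B_\dagger$ contain all other states. These are $k$ blocks. Put

$$
\kappa=\frac1{16k^2},\qquad y_i=\frac{c}{4k}+(c-i)\kappa .
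$$

Then $0\le y_i\le y_0=(k-2)(4k+1)/(16k^2)<1/4$. Assign the value $1-y_i$ to $B_i$ and $0$ to $B_\dagger$. We check that the right-hand side of (1) does not decrease this function. This is clear at $B_\dagger$. At $B_i$ we use the correct action.

For $i<c$, every admissible distribution $f$ is supported on $B_i$, $B_{i+1}$ and $B_\dagger$. It has $f(B_\dagger)\le s$ and $f(B_{i+1})\ge(1-s)\rho\ge\rho/2$. Rewards are nonnegative, so one minus the backed-up value is at most

$$
\frac1H+f(B_\dagger)+f(B_i)y_i+f(B_{i+1})(y_i-\kappa)\ \le\ \frac1H+s+y_i-\frac{\rho\kappa}{2}\ \le\ y_i .
$$

The last step uses $\rho\kappa/2=2s$.

In $B_c$ every reward is $1$. Admissible distributions are supported on $B_c$ and $B_0$, with $f(B_0)\le s$. Since $sc\kappa=y_c/H$, one minus the backed-up value is at most

$$
\gamma(y_c+sc\kappa)=\Big(1-\frac1H\Big)\Big(1+\frac1H\Big)y_c\le y_c .
$$

The comparison principle now gives

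$$
L_{\mathcal B}(\text{start})\ge1-y_0>\frac34. \tag{A.6}
$$

By (A.5) and (A.6), a $(k,1/5)$-estimate is below $1/2$ on masked copies of $Z_0$ and above $1/2$ on masked copies of $Z_1$.

*Indistinguishability.* Consider a blind algorithm making at most $T$ calls. Give each call two independent coins: a stage coin with success probability $s$, and a counter coin with success probability $\rho$. Run the algorithm on $Z_0$. The resulting tree, with its actions and stages, is independent of the counter coins. Use those coins to label the same tree with states of $Z_1$. If no node is labeled $(k-1,c)$, all rewards agree, so the run on $Z_1$ with the same coins is identical.

Condition on the tree and fix a non-root node $x$. If $x$ is labeled $(k-1,c)$, then all its ancestors are live and every action on the path to $x$ is correct. These actions determine the parity of the counter at every proper ancestor, and the parity at $x$ is that of $c$. Within a stage, the counter starts at $0$ and rises by at most one per step, so its parities determine it.

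There is therefore at most one possible sequence of labels on the path. It contains exactly $c$ increments in each of the $k$ stages, and so requires $kc$ specified counter coins to succeed. Thus $x$ is labeled $(k-1,c)$ with probability at most $\rho^{kc}$. By a union bound, the two blind runs differ with probability at most $T\rho^{kc}$.

Apply Lemma 3 to both MDPs with the same set $\Omega$. The probabilities that the original algorithm returns a number above $1/2$ differ by at least $1/3$, so

$$
\frac13\le T\rho^{k(k-2)}+\frac{2T^2}{n}.
$$

Letting $n\to\infty$ proves the theorem. □

### Proof of Theorem 5

Take a 3-CNF formula in $n\ge2$ variables. Let $r=\lceil\sqrt n\rceil$, and add unused variables until there are $r^2$. Set

$$
k=2r+1,\qquad H=4r^2,\qquad\varepsilon=\frac1{5r}.
$$

A state $(j,i,x)$ consists of a round $0\le j\le r$, a position $0\le i<r$, and a bit string $x$ of length $\min(jr+i,r^2)$. The start has $j=i=0$. An action is a bit, which is appended to $x$ if $j<r$. The position advances modulo $r$. When it returns to $0$, the round becomes $\min(j+1,r)$.

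The reward is $1$ if $i=r-1$ and either $j<r$ or $x$ satisfies the formula. All other rewards are $0$. This MDP has circuits of size polynomial in $n$.

*Case 1: The formula is satisfiable.* Call a state good if $x$ is a prefix of a satisfying assignment. The start is good, and every good state has an action leading to a good state. Group the good states by their position and their least such action. Put all other states in one block. This gives at most $k$ blocks.

Under its designated action, a good block sends all probability to good blocks at the next position. Its reward is $1$ exactly at position $r-1$. Assign each good block the value of this periodic reward sequence, and assign $0$ to the remaining block. The comparison principle gives

$$
L_{\mathcal B}(\text{start})\ge\frac{(1-\gamma)\gamma^{r-1}}{1-\gamma^r}\ge\frac{\gamma^{r-1}}r\ge\frac3{4r}.
$$

*Case 2: The formula is unsatisfiable.* Divide each round $j<r$ into two blocks, according to whether $i=r-1$. Let round $r$ be one block. This gives $k$ blocks.

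Assign $(r-j)/H$ to the blocks of round $j$. A block with reward $0$ leads only to its own round, and a block with reward $1$ leads only to the next round. So the right-hand side of (2) does not increase this function, and

$$
U_{\mathcal B}(\text{start})\le\frac rH=\frac1{4r}.
$$

Comparing a $(k,\varepsilon)$-estimate with $1/(2r)$ therefore decides satisfiability. Since $k=O(\sqrt n)$ and $S$, $H$ and $1/\varepsilon$ are polynomial in $n$, the running time in the statement would be $2^{o(n)}$. □

### Proof of Theorem 7

Let $m=\lfloor\eta H/4\rfloor-1\ge1$. The MDP has an absorbing state $\bot$ with reward $0$. Its other states have reward $1$ and are pairs $(j,z)$, with a *clock* $0\le j\le m$ and $z\in\{0,1,\dagger\}$. The actions are $0$ and $1$. A *fresh bit* is an independent uniform element of $\{0,1\}$.

- From $(j,z)$ with $j<m$, action $\alpha$ leads to $(j+1,\text{fresh bit})$ if $\alpha=z$, and to $(j+1,\dagger)$ otherwise.
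- From $(m,0)$ and $(m,1)$, either action leads to $(0,\text{fresh bit})$.
- From $(m,\dagger)$, either action leads to $\bot$ with probability $\eta$, and to $(0,\text{fresh bit})$ otherwise.

Consider the five blocks

$$
\{z=0\},\quad\{z=1\},\quad\{(j,\dagger):j<m\},\quad\{(m,\dagger)\},\quad\{\bot\}.
$$

In each of the first two blocks, action $z$ keeps all probability in those two blocks. It follows that the right-hand side of (1) does not decrease the function with values $1,1,1-\eta,1-\eta,0$. Also $U_{\mathcal B}\le1$ and $U_{\mathcal B}(\bot)=0$. So every value interval has width at most $\eta$, and $V^*=1$ on the first two blocks. We choose the start uniformly from $(0,0)$ and $(0,1)$.

Consider a blind planner making at most $T$ calls per step. Compare its run with a reference run in which *every* transition from clock $m$ leads to $\bot$ with probability $\eta$. Use the same coins for these falls in both runs, and draw a fresh bit for every node in advance. The tree built in the reference run is independent of these bits. The two runs agree until a node with clock $m$ and $z\ne\dagger$ is created.

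A given node with clock $m$ has $z\ne\dagger$ only if the bits at its $m$ nearest ancestors equal the actions on the path. Conditional on the reference tree, this has probability $2^{-m}$. At most $t(T+1)$ transitions occur up to real time $t$. Hence

$$
\Pr(\text{the real state at time $t$ is not }\bot)\le(1-\eta)^{\lfloor t/(m+1)\rfloor}+t(T+1)2^{-m}.
$$

Multiply by $(1-\gamma)\gamma^t$ and sum over $t$. The value of the blind planner is at most

$$
\frac{m+1}{\eta H}+H(T+1)2^{-m}\le\frac14+H(T+1)2^{-m}.
$$

By Lemma 3, the average value of an arbitrary planner on masked copies exceeds this bound by at most $\sum_t(1-\gamma)\gamma^t\,t^2(T+1)^2/n$. This tends to $0$ as $n\to\infty$. A value of at least $1/2$ on every masked copy thus requires

$$
T+1\ge\frac{2^m}{4H}\ge\frac{2^{\eta H/4}}{16H}. \qquad\square
$$
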